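# Neural Network for Total Variation Deblurring in Three or More Dimensions: The Exact Locality Exponent of an Invertible Planar Blur

Claude

*Autonomous unpublished manuscript*

We determine how far information must travel in a network that solves box-constrained anisotropic total variation deblurring accurately at every pixel. The grid has dimension $d\ge3$. The blur is any finitely supported kernel that lies in a hyperplane and whose transfer function has no zero; the main example is a video blurred frame by frame. Let $p_*$ be the supremum of the $p$ for which the *linear* least-squares flow of the blur is nonexpansive in $\ell^p$. We prove that, in the worst case over data and grid sizes, data at distance $R$ move a pixel by $R^{-\gamma_*+o(1)}$, where $\gamma_*=\max\{0,1-d/p_*\}$. The same exponent governs stability in the maximum norm, the smoothing error, and the best rate of any local algorithm. If $p_*>d$, the smoothing projection network of Li, Liu, and Zhu, with a suitable floor on its smoothing parameter, reaches accuracy $\varepsilon$ at every pixel in time $O(\log(1/\varepsilon))$ on grids of all sizes. If $p_*<d$, no fixed smoothing schedule and no local algorithm converges uniformly in the grid size.

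## 1. Introduction

In sparse reconstruction, a signal $x$ is estimated from a noisy observation $b$ of $Ax$ by solving

$$\min\ F(x)=\|Ax-b\|^2+\lambda\|Dx\|_1\quad\text{s.t. } x\in\Omega, \tag{1}$$

where $\lambda>0$. We study deblurring. The pixels form a finite box $V\subset\mathbb Z^d$, the matrix $D$ takes differences along nearest-neighbor edges, and $\Omega=[0,1]^V$. We extend $x$ by zero and observe the whole convolution $Ax=a*x$. The case $d=3$ includes video restoration with differences in space and time [1].

Li, Liu, and Zhu [2] replace each absolute value in (1) by

$$\varphi(y,\mu)=\begin{cases}|y|,&|y|\ge\mu,\\ y^2/(2\mu)+\mu/2,&|y|<\mu.\end{cases}$$

With $F_\mu$ denoting the resulting objective, their network is

$$\dot x(t)=-x(t)+P_\Omega\big[x(t)-\nabla F_{\mu(t)}(x(t))\big], \tag{2}$$

and their schedule is $\mu(t)=e^{-t}$. Such circuits are proposed for large problems that must be solved in real time. There is one neuron per pixel, wired only to nearby neurons, so one hopes that the settling time does not grow with the problem. Convergence on each fixed grid does not decide this. The question is whether every pixel can become accurate before it has heard from the distant ones.

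Several related results are known. Networks for sparse approximation and smoothing networks are analyzed in [3, 4]. Rebeschini and Tatikonda [5] study the decay of sensitivity in smooth network flow problems. Shin, Anitescu, and Zavala [6] prove exponential decay for smooth graph-structured programs under uniform second-order and constraint qualification conditions. These conditions do not cover the large flat regions of solutions of (1). For denoising, where $A=I$ and a comparison principle holds, locality and elementwise errors are studied in [7, 8]. For deblurring, a blockwise distributed method is given in [9], and dimension-independent results for posterior sampling are given in [10]. We know of no published result that finds the range of dependence of (1) for a given blur.

We show that this range is determined by the linear flow $\dot u=-A^TAu$ on $\mathbb Z^d$. Let $p_*$ be the supremum of the $p$ for which this flow is nonexpansive in $\ell^p$, and put

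$$\gamma_*=\max\{0,\ 1-d/p_*\}. \tag{3}$$

For every finitely supported blur whose transfer function has no zero, we prove upper bounds with every exponent $0<\gamma<\gamma_*$. If also $d\ge3$ and the blur lies in a hyperplane, we prove matching worst-case lower bounds *for that same blur* (Theorem 11). For such a blur of a video, apart from the borderline case $p_*=3$, size-independent reconstruction is therefore possible exactly when the linear flow contracts $\ell^3$.

Some of our tools are classical. Power test functions are compatible with total variation by complete accretivity [11]. A link between $L^p$ contractivity and regularity is known for elliptic equations with complex coefficients; see [12]. Smoothing combined with momentum is due to Nesterov [13]. Our lower bound is related in spirit to the instability of $L^2$ projections on strongly graded meshes; see [14]. The main new step turns any failure of $\ell^p$ contractivity into exact minimizers of the nonlinear problem (1), with no loss in the exponent.

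*Notation.* We write $\|\cdot\|_p$ for the $\ell^p$ norm and $\|\cdot\|=\|\cdot\|_2$. For lattice points, $|i|$ is the maximum norm and $B_R(o)=\{i:|i-o|\le R\}$. The map $\psi_p(y)=|y|^{p-2}y$ acts entrywise. Positive constants $c,C$ may depend on $a,d,\lambda$ and the exponent under discussion, but never on $V$, the data, or $R$.

## 2. Preliminary Results

**Definition 1.** A *blur* is a finitely supported function $a:\mathbb Z^d\to\mathbb R$, normalized so that $\|a\|_1\le1$. It is *invertible* if its Fourier transform satisfies $\alpha:=\min|\hat a|^2>0$. It is *planar* if its support lies in an affine hyperplane.

Throughout, $d\ge2$ and $a$ is an invertible blur. Let $K(i)=\sum_ja(j)a(i+j)$, and let $K$ also denote convolution with this kernel. Fix an integer $r\ge1$ such that $a$ and $K$ vanish outside $B_r(0)$. Then $\sum_i|K(i)|\le1$ and $\alpha I\preceq K\preceq I$. The matrix $A^TA$ is the principal submatrix $K_V$.

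For $\mu\ge0$, the function $F_\mu$ is $2\alpha$-strongly convex. Its minimizer on $\Omega$ is denoted by $x^\mu(b)$, and by $x^*(b)$ when $\mu=0$. A point $x\in\Omega$ is this minimizer exactly when there are $q_e\in\partial_y\varphi((Dx)_e,\mu)$ such that

$$\big(2K_Vx-2A^Tb+\lambda D^Tq\big)_i\,(y-x_i)\ge0\quad\text{for all } i\in V,\ y\in[0,1]. \tag{4}$$

In particular, $\|x^*(b)-x^*(b')\|\le\alpha^{-1}\|A^T(b-b')\|$. For $\mu>0$, the gradient of $F_\mu$ has Lipschitz constant $\Lambda=2+4d\lambda/\mu$ in both $\ell^2$ and $\ell^\infty$.

**Definition 2.** For $2\le p<\infty$, let

$$\sigma(p)=\inf_{u}\frac{\langle\psi_p(u),Ku\rangle}{\|u\|_p^p},\qquad p_*=\sup\{p:\sigma(p)\ge0\}, \tag{5}$$

where $u\ne0$ ranges over the finitely supported real functions on $\mathbb Z^d$.

**Proposition 3.** *The number $\sigma(p)$ is the largest $\sigma$ such that $\|e^{-tK}\|_{p\to p}\le e^{-\sigma t}$ for all $t\ge0$. Moreover, $2<p_*\le\infty$, and $\sigma(p)$ has the sign of $p_*-p$.*

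*Proof.* Along $\dot u=-Ku$, the derivative of $\|u\|_p^p$ is $-p\langle\psi_p(u),Ku\rangle$. This gives the first assertion. A real operator has the same norm on real and complex $\ell^p$, so the Riesz–Thorin theorem shows that $\sigma$ is concave as a function of $1/p$. The rest follows from concavity, $\sigma(2)=\alpha>0$, and $\sigma\ge-1$. □

We also use an accelerated iteration. Let $\mu>0$, $Q=\Lambda/(2\alpha)$, and $G(y)=P_\Omega[y-\Lambda^{-1}\nabla F_\mu(y)]$. From a starting point $z$, set $x^0=y^0=G(z)$ and

$$x^{n+1}=G(y^n),\qquad y^{n+1}=x^{n+1}+\frac{\sqrt Q-1}{\sqrt Q+1}\,(x^{n+1}-x^n). \tag{6}$$

**Proposition 4** (see [15]). *With any nonempty closed convex set in place of $\Omega$, and with $\bar x$ the minimizer of $F_\mu$ on that set,*

$$\|x^n-\bar x\|^2\le Q(1-Q^{-1/2})^n\|z-\bar x\|^2 .$$

*Proof.* By [15, Theorem 10.42],
$$F_\mu(x^n)-F_\mu(\bar x)\le(1-Q^{-1/2})^n\big[F_\mu(x^0)-F_\mu(\bar x)+\alpha\|x^0-\bar x\|^2\big].$$
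By [15, Theorem 10.16], $F_\mu(x^0)-F_\mu(\bar x)\le\frac\Lambda2(\|z-\bar x\|^2-\|x^0-\bar x\|^2)$. Hence the bracket is at most $\frac\Lambda2\|z-\bar x\|^2$. The left side is at least $\alpha\|x^n-\bar x\|^2$. □

For any continuous positive schedule $\mu(t)$, the right side of (2) is Lipschitz in $x$, so solutions are unique and global. They remain in $\Omega$ if they start there, by the variation of constants argument of [2, Theorem 6]. The following standard estimate limits the speed of information.

**Proposition 5.** *Consider two networks (2) with the same schedule, whose data and constraint boxes (contained in $\Omega$) may differ. Suppose that two feasible trajectories have the same initial values and obey the same equations at the sites of $B_{rm}(o)$. Let $J(t)=\int_0^t(4+4d\lambda/\mu(s))\,ds$. If $m\ge e^2J(t)$, then $|x_o(t)-x'_o(t)|\le e^{-m}$.*

*Proof.* Let $\delta_j$ be the maximum of $|x-x'|$ on $V\cap B_{rj}(o)$. Then $\delta_j(t)\le\int_0^t\delta_{j+1}\,dJ$ for $j<m$, and $\delta_m\le1$. Thus $\delta_0\le J^m/m!\le(eJ/m)^m$. □

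## 3. Theoretical Results

**Definition 6.** With suprema over all boxes $V$, pixels $o\in V$, and data, define

$$\begin{aligned}
\mathcal I(R)&=\sup\{|x_o^*(b)-x_o^*(b')|:\ b=b'\text{ on }B_R(o)\},\\
\mathcal S(R)&=\sup\{\|x^*(b)-x^*(b')\|_\infty:\ \|b-b'\|_\infty\le1/R\},\\
\mathcal B(R)&=\sup\{\|x^\mu(b)-x^*(b)\|_\infty:\ \mu=R^{-2}\}.
\end{aligned}$$

These measure the influence of distant data, stability, and the smoothing bias. An *algorithm of radius $R$* is any rule whose output at $o$ is a function of $V$, $o$, and the data on $B_R(o)$.

The last notion includes every scheme in which neighbors exchange arbitrary messages for $R$ rounds. The worst-case pixel error of an algorithm of radius $R$ is at least $\mathcal I(R)/2$.

We begin with the upper bounds, which do not require a planar blur.

**Theorem 7.** *Let $2<p<p_*$, $\mu\ge0$, and $R\ge1$. If $|A^T(b-b')|\le\zeta$ on $V\cap B_R(o)$, then*

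$$|x_o^\mu(b)-x_o^*(b')|\le CR^{d/p}\big(R^{-1}+\zeta+\sqrt\mu\big). \tag{7}$$

*Consequently $\mathcal I(R)$, $\mathcal S(R)$, and $\mathcal B(R)$ are at most $CR^{-\gamma}$ whenever $0<\gamma<\gamma_*$.*

*Proof.* Write $x=x^\mu(b)$ and $x'=x^*(b')$, with multipliers $q,q'$ in (4). Put $u=x-x'$ and $w=q-q'$, so that $|u_i|\le1$ and $|w_e|\le2$. Let

$$\eta_i=\max\{0,1-|i-o|/R\},\qquad v=\eta u,\qquad \xi=\eta^p\psi_p(u)=\eta\psi_p(v).$$

Adding the two conditions (4) at site $i$, multiplying by $\eta_i^p|u_i|^{p-2}$, and summing gives

$$2\langle\psi_p(v),\eta Ku\rangle+\lambda\langle w,D\xi\rangle\le2\zeta\sum_i|v_i|^{p-1}. \tag{8}$$

Since $\|\eta Ku-Kv\|_\infty\le r/R$,

$$\langle\psi_p(v),\eta Ku\rangle\ge\sigma(p)\|v\|_p^p-\frac rR\sum_i|v_i|^{p-1}. \tag{9}$$

Orient each edge $e=(i,j)$ so that $\eta_j\le\eta_i$. Then

$$(D\xi)_e=\eta_j^p\big(\psi_p(u_i)-\psi_p(u_j)\big)+(\eta_i^p-\eta_j^p)\psi_p(u_i).$$

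The second term is at most $p|v_i|^{p-1}/R$ in absolute value.

Consider the first term. If $(Du)_e>\mu$, then either $(Dx')_e<0$ and $q'_e=-1$, or $(Dx)_e>\mu$ and $q_e=1$. In both cases $w_e\ge0$. By symmetry, the first term times $w_e$ is nonnegative whenever $|(Du)_e|>\mu$. On the other edges, the first term is at most $(p-1)\mu(|v_i|^{p-2}+|v_j|^{p-2})$ in absolute value.

Insert these bounds and (9) into (8), and apply Hölder's inequality on $B_R(o)$. Since $\sigma(p)>0$,

$$\|v\|_p^p\le C(R^{-1}+\zeta)R^{d/p}\|v\|_p^{p-1}+C\mu R^{2d/p}\|v\|_p^{p-2}.$$

This gives (7), because $|u_o|\le\|v\|_p$. For the last assertion, take $p=d/(1-\gamma)$. In the case of $\mathcal I$, use the radius $R-r$; for bounded $R$ the assertion is trivial. □

**Theorem 8.** *Let $0<\gamma<\gamma_*$. The following hold for all $V$ and $b$.*

*(i) Let $0<\varepsilon\le1/2$ and $\mu(t)=\max\{e^{-t},c\varepsilon^{2/\gamma}\}$, with $c$ a sufficiently small constant. Every trajectory of (2) that starts in $\Omega$ satisfies $\|x(t)-x^*\|_\infty\le\varepsilon$ for all $t\ge C\log(1/\varepsilon)$.*

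*(ii) Let $\mu=(C_0n^{-1}\log n)^2$, with $C_0$ a sufficiently large constant. For large $n$, iteration (6) started at $z=\frac12\mathbf 1$ satisfies $\|x^n-x^*\|_\infty\le C(n^{-1}\log n)^\gamma$.*

*Proof.* Theorem 7 gives $\|x^\mu-x^*\|_\infty\le C\mu^{\gamma/2}$ for $0<\mu\le1$. It remains to estimate the distance to $x^\mu$ for fixed $\mu$. Fix a pixel $o$ and an integer $m$, and let

$$\Omega'=\{x\in\Omega:\ x=x^\mu\text{ outside }B_{rm}(o)\}.$$

The minimizer of $F_\mu$ on $\Omega'$ is again $x^\mu$, and the squared diameter of $\Omega'$ is at most $(2rm+1)^d$.

(i) Let $x(t)$ solve (2) with constant $\mu$. Let $z(t)$ solve it with $\Omega'$ in place of $\Omega$, where $z(0)\in\Omega'$ agrees with $x(0)$ on $B_{rm}(o)$. Put $u=z-x^\mu$ and $g=\nabla F_\mu(z)-\nabla F_\mu(x^\mu)$. Firm nonexpansiveness of the projection gives $\langle\dot u+g,u+\dot u\rangle\le0$. Let

$$\Delta=F_\mu(z)-F_\mu(x^\mu)-\langle\nabla F_\mu(x^\mu),u\rangle,\qquad \Phi=\Delta+\tfrac12\|u\|^2 .$$

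By strong convexity,

$$\dot\Phi=\langle g+u,\dot u\rangle\le-\langle g,u\rangle\le-\Delta-\alpha\|u\|^2\le-\alpha\Phi .$$

Also $\Phi(0)\le\frac12(\Lambda+1)(2rm+1)^d$. Given $t$, take $m=\lceil e^2(2+\Lambda)t\rceil$. Proposition 5 yields

$$|x_o(t)-x_o^\mu|\le e^{-m}+\sqrt{2\Phi(t)}\le C\mu^{-(d+1)/2}e^{-\alpha t/4}.$$

Apply this estimate from the time at which the schedule reaches its floor. That time is $O(\log(1/\varepsilon))$, and (i) follows.

(ii) Take $m=n+1$. Each application of $G$ has range $r$. Hence $x^n_o$ is unchanged if we replace $\Omega$ by $\Omega'$ and reset $z$ to $x^\mu$ outside $B_{rm}(o)$. Proposition 4 gives

$$\|x^n-x^\mu\|_\infty\le C\mu^{-1/2}n^{d/2}e^{-cn\sqrt\mu}. \tag{10}$$

For the stated $\mu$, this is at most $C/n$. □

We turn to the lower bounds. For an edge $e=(i,j)$, regard $w_e$ as a flow from $i$ to $j$, so that $(D^Tw)_i$ is the net outflow at $i$. The next lemma converts a flow that never runs uphill into two instances of (1).

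**Lemma 9.** *Let $0\le\gamma\le1$. Suppose that for every large $R$ there are a cube $V$ of side at most $CR$, a pixel $o$, and vectors $u,w,h$ such that*

$$K_Vu+D^Tw=h,\qquad w_e(Du)_e\ge0\ \text{ for all } e,\qquad h=0\text{ on }B_{2R}(o), \tag{11}$$

$$|u_o|\ge c,\qquad\|u\|_\infty\le C,\qquad\|w\|_\infty\le CR^\gamma,\qquad\|h\|_\infty\le CR^{\gamma-1}. \tag{12}$$

*Then, with new constants, for every large $R$ there are data $b,b'$ for this cube, bounded by $C$, such that*

$$b=b'\text{ on }B_R(o),\qquad\|b-b'\|_\infty\le1/R,\qquad|x_o^*(b)-x_o^*(b')|\ge cR^{-\gamma}. \tag{13}$$

*Proof.* We use the usual polynomial approximation of a banded inverse [16]. In the series $K_V^{-1}=\sum_{m\ge0}(I-K_V)^m$, the $m$th term has range $rm$ and spectral norm at most $(1-\alpha)^m$. Its norm on $\ell^\infty$ is therefore at most $(2rm+1)^{d/2}(1-\alpha)^m$. So the series and all its partial sums have norm at most $C$ on $\ell^\infty$.

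Multiply $u,w,h$ by $c_1R^{-\gamma}$, with $c_1$ so small that $\|u\|_\infty\le1/2$ and $\|w\|_\infty\le\lambda/2$. Put $q'=\operatorname{sign}(Du)$, with $\operatorname{sign}0=0$, and $q=q'-2w/\lambda$. The sign condition in (11) gives $\|q\|_\infty\le1$. Define

$$y=\tfrac12\mathbf 1,\qquad b=Ay+\tfrac\lambda2AK_V^{-1}D^Tq,\qquad\tilde b=b+AK_V^{-1}h .$$

Then

$$2A^T(Ay-b)+\lambda D^Tq=0,\qquad 2A^T\big(A(y+u)-\tilde b\big)+\lambda D^Tq'=0 .$$

By (4), $x^*(b)=y$ and $x^*(\tilde b)=y+u$.

Finally, let $m_0=\lfloor R/r\rfloor$ and $b'=b+A\sum_{m<m_0}(I-K_V)^mh$. The first two claims of (13) hold if $c_1$ is small. Since $A^T(\tilde b-b')=(I-K_V)^{m_0}h$, the distance $\|x^*(b')-x^*(\tilde b)\|$ is exponentially small in $R$. This proves the third claim. □

The hypothesis always holds for $\gamma=1$. Take $o=0$, $V=B_{3R}(0)$, and $u=\mathbf 1$. On each line parallel to $e_1$, let $h$ spread the sum of $K_Vu$ evenly over the sites with $i_1>2R$, and obtain $w$ from partial sums.

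For smaller exponents, let $\bar K$ be convolution on $\mathbb Z^{d-1}$ with the collapsed kernel $\bar K(j)=\sum_{t\in\mathbb Z}K(j,t)$.

**Theorem 10.** *Let $d\ge3$, $p>2$, and $p\ne d$. Suppose that $\langle\psi_p(\pi),\bar K\pi\rangle<0$ for some finitely supported $\pi$ on $\mathbb Z^{d-1}$. Then the conclusion of Lemma 9 holds with $\gamma=\max\{0,1-d/p\}$.*

*Proof.* We fill nested shells with scaled copies of $\pi$ and wire equal values together into connected flat pieces. The shell volumes are chosen so that the net force on each piece is governed by $\langle\psi_p(\pi),\bar K\pi\rangle$.

*Step 1: the cross-section.* The hypothesis survives translation, scaling, and small perturbations of $\pi$. Every nonzero real is within a factor $L^2$ of a power of $-L$ of the same sign. Taking $L>1$ close to $1$, we may therefore assume that $\pi$ has support exactly $\{0,\dots,W-1\}^{d-1}$ and that

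$$\pi_j=(-L)^{m_j},\qquad m_j\in\{0,\dots,M\}.$$

Let $\Pi$ be the sum of the translates of $\pi$ by $0,(W+r)e_2,\dots,(\nu-1)(W+r)e_2$. These translates do not interact through $\bar K$. Let $U$ be the support of $\Pi$, and extend the notation $m_j$ to $U$. Put

$$g_m=\sum_{j\in U:\ m_j=m}\Pi_j(\bar K\Pi)_j+\bar K(0)L^{2m}.$$

Fix $\nu$ so large that

$$\sum_{m=0}^Mg_mL^{(p-2)m}=\nu\langle\psi_p(\pi),\bar K\pi\rangle+\bar K(0)\sum_{m=0}^ML^{pm}<0. \tag{14}$$

*Step 2: one cell.* Call the last coordinate the height, and call the sites of one height a layer. For $0\le\tau\le M$, put

$$y_\tau=\nu(W+r)+(\tau+1)(r+1),\qquad Y_\tau=(y_\tau,\dots,y_\tau)\in\mathbb Z^{d-1}.$$

Let $N=y_M+r+2$. The cell is the lattice box $[0,N)^{d-1}\times[0,H)$, where $H$ will be large. Assign the heights $2M+4,2M+6,\dots,t_{\max}$ to the points $j\in U$, one each, in order of nondecreasing first coordinate. Call these heights $t_j$. The cell contains three kinds of sets.

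- *Scaffold $\tau$* is the vertical line over $Y_\tau$, together with the $d-1$ horizontal coordinate lines through $(Y_\tau,2\tau+2)$.
- *Rod $j$* is $\{j\}\times[t_j,H)$. Step 3 assigns each rod to a scaffold.
- The *lead* of a rod assigned to scaffold $\tau$ lies in layer $t_j$. It runs from $j$ in direction $e_1$ until its first coordinate is $y_\tau$, and then follows a shortest path to $Y_\tau$.

The scaffolds are disjoint. Indeed, their horizontal lines have different heights, and since $d-1\ge2$, every site of scaffold $\tau$ has a horizontal coordinate equal to $y_\tau$.

A lead meets no other rod, because the rods present in layer $t_j$ have first coordinate at most $j_1$. It meets no other scaffold, because its first leg has second coordinate below $y_0$ and its second leg has first coordinate $y_\tau$. So the scaffolds, with their rods and leads, form $M+1$ disjoint connected sets.

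Call the rest of the cell the *background*. We check that it is connected. In a layer without horizontal lines or leads, the occupied sites are the isolated interior points $Y_\tau$ and initial segments, of length at most $W$, of lines parallel to $e_1$. The background of such a layer is connected. Every background site in any other layer has a background site directly below it, in a layer of the first kind. Finally, the vertical line over $(N-1,\dots,N-1)$ lies in the background and joins all layers.

Every scaffold is adjacent to the background in layer $0$. When two cells share a face, their backgrounds are adjacent, and so are their scaffolds with the same index.

*Step 3: the shells.* Tile $\mathbb Z^d$ by cells indexed by $z\in\mathbb Z^d$. Let $\theta=L^{p/d}$ and $R_k=\lceil R_0\theta^k\rceil$, where the integer $R_0$ satisfies $R_0(\theta-1)\ge2$. For a large $n$, define

$$Z_0=\{|z|<R_0\},\qquad Z_k=\{R_{k-1}\le|z|<R_k\}\quad(1\le k\le n).$$

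Then $R_k-R_{k-1}\ge cR_k$, and $|Z_k|=(c_*+o(1))L^{pk}$ as $k\to\infty$, with $c_*>0$. Let $V$ be a smallest cube containing these cells.

In the cells of $Z_k$, assign rod $j$ to scaffold $(k-m_j)\bmod(M+1)$. For $-M\le s\le n$, let the *piece* $S_s$ consist of scaffold $s\bmod(M+1)$, with its rods and leads, in all cells of the shells $Z_k$ with $\max\{0,s\}\le k\le\min\{n,s+M\}$. The pieces are disjoint, and $|S_s|\ge cL^{ps}$.

Let $\bar u=(-L)^{-s}$ on $S_s$, and let $\bar u=0$ elsewhere. In $Z_k$, rod $j$ then has the value $(-L)^{-k}\Pi_j$. The scaffolds have the values $(-L)^{m-k}$, $0\le m\le M$, in some order.

Consider a cell of $Z_k$ and a layer $t$ with $t_{\max}+r<t<H-r$. Near this layer, $\bar u$ does not depend on the height. The set $U$, the individual points $Y_\tau$, and their copies in other cells are more than $r$ apart. Hence the sum of $\bar u_i(K\bar u)_i$ over the sites of $S_{k-m}$ in this layer of the cell is exactly $L^{-2k}g_m$.

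The number of remaining sites in the cell is independent of $H$, and $|\bar u|\le L^{M+1-k}$ on the cell and its neighbors. For $0\le s\le n-M$, we obtain

$$\begin{aligned}
\sum_{i\in S_s}\bar u_i(K\bar u)_i&=\sum_{m=0}^M|Z_{s+m}|\,L^{-2(s+m)}\big(Hg_m+O(1)\big)\\
&=c_*L^{(p-2)s}\Big(H\sum_{m=0}^Mg_mL^{(p-2)m}+O(1)+H\,o(1)\Big).
\end{aligned}$$

Here $O(1)$ is bounded independently of $H,s,n$, and $o(1)$ tends to zero as $s\to\infty$, independently of $H$ and $n$. By (14), we can fix $H$, and then $s_0$, so that

$$\sum_{i\in S_s}\bar u_i(K\bar u)_i<0\qquad(s_0\le s\le n-M). \tag{15}$$

From now on only $n$ varies, and constants do not depend on it.

*Step 4: exact balance.* For $s_0\le s\le n-M$, put

$$\epsilon_s=-\frac{L^{2s}}{|S_s|}\sum_{i\in S_s}\bar u_i(K\bar u)_i ,$$

and put $\epsilon_s=0$ for the other $s$. By (15) and the bound $|K\bar u|\le CL^{-s}$ on $S_s$, we have $0\le\epsilon_s\le C$. Let $E$ multiply by $\epsilon_s$ on $S_s$ and by zero elsewhere. Let $X$ be the span of the indicators of the pieces.

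The vector $P_X(K+E)\bar u$ vanishes on $S_s$ for $s_0\le s\le n-M$. Its restriction $f_0$ to the pieces with $s<s_0$ satisfies $\|f_0\|\le C$. Since $P_X(K+E)\succeq\alpha I$ on $X$, there is $v\in X$ with $P_X(K+E)v=f_0$ and $\|v\|\le C$. In particular, $|v|\le CL^{-ps/2}$ on $S_s$.

Put $u=\bar u-v$. Since $p>2$,

$$|u|\le CL^{-s}\text{ on }S_s,\qquad\sum_{i\in S_s}\big((K+E)u\big)_i=0\quad(s\le n-M). \tag{16}$$

For the same reason, $|u|\ge L^{-s_1}/2$ on $S_{s_1}$ for some fixed $s_1$. Fix $o\in S_{s_1}$.

*Step 5: the flow.* For each piece $S_s$ and each cell that it meets, choose an edge from $S_s$ to the background of that cell. Send along it the sum of $Eu$ over the part of $S_s$ in that cell. Since $\epsilon_s\ge0$ and $u=0$ on the background, this flow $w^0$ satisfies $w^0_e(Du)_e\ge0$.

Let $f=K_Vu+D^Tw^0$. By (16), $f$ has sum zero on every $S_s$ with $s\le n-M$. Also $|f|\le CL^{-k}$ in $Z_k$, and $|f|\le CL^{-n}$ outside the shells. The rest of the flow will use only edges inside a piece or inside the background. On these edges $Du=0$, so the sign condition is automatic.

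It is enough to construct this flow on the grid of cells. Indeed, a flow that cancels the cell sums lifts to the sites by using one edge between adjacent cells and a spanning tree within each cell. Step 2 provides these edges and trees. The lifted flow is bounded by a constant times the sum of the bounds on the source and on the cell flow.

On a box with sides at most $\rho$, a zero-sum source bounded by $1$ is cancelled by a flow bounded by $2\rho$: average it along each coordinate direction in turn. The cells that meet $S_s$ form a cube or a cubical annulus, with thickness and diameter of order $\theta^s$. Such an annulus is the union of its $2d$ face slabs, and two slabs normal to different axes overlap in at least $c\theta^{ds}$ cells. By transferring constants on these overlaps, a zero-sum source bounded by $1$ splits into $2d$ zero-sum sources bounded by $C$, one on each slab. Thus, for $s\le n-M$, we can cancel $f$ on $S_s$ by a flow bounded by

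$$C\theta^sL^{-s}=C(\theta^s)^{1-d/p}\le CR_n^\gamma .$$

On the background of cell $z$, we have $|f|\le C(1+|z|)^{-d/p}$. Since $p\ne d$, the sum of these bounds along a row of cells parallel to $e_1$ is at most $CR_n^\gamma$. Define $h$ on the background by spreading the sum of $f$ over the background of each row evenly over its background sites in the cells with $z_1\ge R_{n-1}$. Then $|h|\le CR_n^{\gamma-1}$. Partial sums along the rows cancel $f-h$ with a flow bounded by $CR_n^\gamma$.

On the pieces with $s>n-M$, and outside the shells, put $h=f$. There $|h|\le CL^{-n}\le CR_n^{\gamma-1}$.

Let $w$ be the sum of all these flows. Then $K_Vu+D^Tw=h$, and $h$ vanishes on the shells $Z_k$ with $k<n-M$. Given a large $R$, take the least $n$ for which these shells contain $B_{2R}(o)$. Then $cR\le R_n\le CR$, so (11) and (12) hold. □

We can now prove the main result.

**Theorem 11.** *Let $d\ge3$ and $\lambda>0$, and let $a$ be any invertible planar blur. Define $\gamma_*$ by (3) and (5).*

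*(i) Each of $\mathcal I(R)$, $\mathcal S(R)$, and $\mathcal B(R)$ equals $R^{-\gamma_*+o(1)}$ as $R\to\infty$.*

*(ii) Every algorithm of radius $R$ has worst-case pixel error at least $R^{-\gamma_*-o(1)}$. Iteration (6) attains the exponent $\gamma_*$.*

*(iii) If $p_*>d$, network (2), with the schedule of Theorem 8, reaches pixelwise accuracy $\varepsilon$ in time $O(\log(1/\varepsilon))$, uniformly in $V$, $b$, and $x(0)\in\Omega$.*

*(iv) If $p_*<d$, the quantities in (i) and the errors in (ii) are at least $c>0$ for all large $R$. Moreover, let $R$ be large, let $\mu(\cdot)$ be any continuous positive schedule, and suppose that $\int_0^t(1+1/\mu(s))\,ds\le cR$. Then, on a cube of side at most $CR$ and for some data bounded by $C$, the trajectory of (2) from $\frac12\mathbf 1$ satisfies $\|x(t)-x^*\|_\infty\ge c$. For $\mu(t)=e^{-t}$, this covers all $t\le\log R-C$.*

*Proof.* The support of $K$ generates a subgroup $\Gamma\subset\mathbb Z^d$ of rank less than $d$. After permuting the coordinates, $e_d$ is not in its real span. Deleting the last coordinate is then injective on $\Gamma$ and carries the kernel $K$ to $\bar K$.

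Let $p>p_*$ with $p\ne d$. Some finitely supported $u$ has $\langle\psi_p(u),Ku\rangle<0$. This expression is a sum over the cosets of $\Gamma$, so we may take $u$ supported in $\Gamma$. Its image $\pi$ in $\mathbb Z^{d-1}$ satisfies the hypothesis of Theorem 10. Therefore

$$\mathcal I(R),\ \mathcal S(R)\ \ge\ cR^{-\max\{0,\,1-d/p\}}. \tag{17}$$

Letting $p\downarrow p_*$ gives the lower bounds for $\mathcal I$ and $\mathcal S$ in (i). If $p_*=\infty$, use instead the example following Lemma 9.

For $\mathcal B$, take $\mu=R^{-2}$ and $n=\lceil C_1R\log R\rceil$, with $C_1$ so large that (10) is at most $R^{-2}$. The iterate $x^n$ is an algorithm of radius $r(n+1)$. Hence

$$\mathcal B(R)\ge\tfrac12\,\mathcal I\big(r(n+1)\big)-R^{-2}, \tag{18}$$

which gives the same exponent.

The upper bounds in (i) and (ii) follow from Theorems 7 and 8 when $\gamma_*>0$. When $\gamma_*=0$, they hold because all errors are at most $1$. The lower bound in (ii) is $\mathcal I(R)/2$. Part (iii) is Theorem 8(i).

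For (iv), choose $p\in(p_*,d)$. Then (17) and (18) give positive constant lower bounds. Take $b,b'$ from (13), with $\gamma=0$. The two networks obey the same equations on $B_{rm}(o)$, where $m=\lfloor R/r\rfloor-1$. If the constant in the condition on $t$ is small, Proposition 5 shows that their outputs at $o$ differ by at most $e^{-m}$. Their minimizers differ there by a fixed positive amount, so one of the outputs has error at least $c$. □

The logarithmic time in (iii) is consistent with (ii). The gain $1/\mu$ of the network grows polynomially in $1/\varepsilon$, although it does not depend on $V$.

## 4. Numerical Examples

We evaluate the criterion for some blurs by exact calculation; no simulation is used. By truncation to large cubes, periodic functions may be inserted in (5), with means in place of sums.

*Example 1.* The condition number $1/\alpha$ does not determine locality. Let $d=3$, and first take the two taps $(s,1-s)$ along the first axis, where $0<s<1/2$. Hölder's inequality gives

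$$\sigma(p)\ge K(0)-\sum_{i\ne0}|K(i)|=(1-2s)^2>0$$

for all $p$. Thus $\gamma_*=1$, although $1/\alpha=(1-2s)^{-2}$ can be arbitrarily large.

Now take the five taps $(8,16,33,16,8)/81$, for which $1/\alpha=81$. On $3$-periodic functions of $i_1$, we have $Ku=\frac1{81}u+\frac{80}{81}\operatorname{mean}(u)$. For $u=(5,-3,-3)$,

$$\operatorname{mean}\big(\psi_3(u)Ku\big)=\frac{179}{243}-\frac{80}{81}\cdot\frac79=-\frac{23}{729}<0 .$$

Hence $p_*<3$, and Theorem 11(iv) applies. On a large enough video, a change of the data that is arbitrarily small at every pixel, and arbitrarily far away, moves a reconstructed pixel by a fixed amount. For a single image with the same blur, Theorem 8 gives a size-independent settling time, because $p_*>2$.

*Example 2.* Let $a\ge0$ have sum one, and put

$$\beta_p=\max_{L\ge1}\frac{L(L^{p/2-1}-1)^2}{(L^{p/2}+1)^2}=\max_{\tau\ge0}\frac{\sinh^2((1-2/p)\tau)}{\cosh^2\tau}.$$

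With $\chi(s)=|s|^{p/2}\operatorname{sign}s$, we have the following two-point inequality, of Stroock–Varopoulos type [17]:

$$\psi_p(s)t+\psi_p(t)s+\beta_p(|s|^p+|t|^p)\ge2(1+\beta_p)\chi(s)\chi(t).$$

For $st\ge0$, it follows from the inequality of arithmetic and geometric means. Otherwise, symmetry and scaling reduce it to $(s,t)=(L,-1)$, where it is the definition of $\beta_p$. Summing it with the weights $K(i-j)\ge0$ and using $K\succeq\alpha I$ gives

$$\sigma(p)\ge\alpha-(1-\alpha)\beta_p. \tag{19}$$

This bound is asymptotically attained by a central peak with a wide halo. Let $a_n=\sqrt\alpha\,\delta_0+(1-\sqrt\alpha)\phi_n$, where $\phi_n(i_1)=\max\{0,n-|i_1|\}/n^2$ on the first axis. On $n$-periodic functions of $i_1$, we have $Ku=\alpha u+(1-\alpha)\operatorname{mean}(u)$. Let $u$ equal the maximizing $L$ on a proportion of the sites tending to $1/(1+L^{p/2})$, and $-1$ elsewhere. The quotient in (5) then tends to the right side of (19).

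Elementary maximization gives $1+1/\beta_3=10+6\sqrt3$ and $\beta_4=1/8$. Therefore, for $d=3$, every such nonnegative blur with $1/\alpha<10+6\sqrt3\approx20.39$ has $p_*>3$, and this constant cannot be increased. For $a_n$ with $\alpha=1/9$, the exponent $\gamma_*$ is at least $1/4$ and tends to $1/4$ as $n\to\infty$. For a wide halo, pixelwise accuracy $\varepsilon$ thus takes roughly $\varepsilon^{-4}$ communication rounds in the worst case.

## 5. Conclusion

For every invertible planar blur in dimension $d\ge3$, the single number $\gamma_*=\max\{0,1-d/p_*\}$ determines the worst-case exponents of locality, stability, smoothing error, and local computation for problem (1). It depends only on the linear blur and not on $\lambda$. With a floor on its smoothing parameter, network (2) has a size-independent settling time when $p_*>d$. When $p_*<d$, the minimizer itself depends on arbitrarily distant data, so no local algorithm can remove the dependence on size.

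For $d=2$ and for nonplanar blurs, our upper bounds hold, but we have not shown that they are exact in general. At $p_*=d$, we prove that there is no power rate but leave open whether there is slower decay. Blurs whose transfer function vanishes, such as the truncated Gaussian used in [2], are not covered.
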